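\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{Minimum Memory Energy for Kalman Filtering of a Measured Signal: A Quadratic Worst-Case Law for Stable and Unstable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the least memory energy with which any implementation can approach a steady-state Kalman filter in estimating the measured signal. Memory cells are unreliable, while the arithmetic, the coefficients and the time index are exact and free. Let $\eps$ be the time-averaged excess error, normalized by the noise reduction of the ideal filter. We show that a finite memory suffices over an infinite horizon for every detectable linear Gaussian system, stable or not, at every signal-to-noise ratio. For $n$ states, a fixed number of sensors and $\eps\le 1/(12n)$, the minimum energy is the area under a truncated learning curve of the filter, up to constant factors in energy and in $\eps$ and an additive term $O(n\log(1/\eps))$. For one sensor, we then determine the worst case over all systems with $n$ states and possibly correlated process and measurement noises. To first order as $\eps\to0$, it requires exactly $\frac{n(n+1)}{2}\log_2(1/\eps)$ bits, and we obtain the corresponding energy within a factor $1+O(1/n)$. Chains of integrators with independent noises already require $\frac{n^2}{2}\log_2(1/\eps)$ bits for suitable noise levels.
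\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} Kalman filter carries a summary of past measurements from one step to the next, and on embedded hardware the storage of this summary can dominate the energy budget. A memory can be operated with less energy at the price of bit errors~\cite{dreslinski,kim}. Kern \emph{et al.}~\cite{kern} analyzed this trade-off for a filter that stores its state estimate in fixed point. They optimized the energy of each bit position, and found that it should increase with the significance of the bit.

Their work leaves open how much energy the estimation task itself requires. Their main example tracks an unbounded position, so that the length and the energy of a fixed-point word grow with the horizon. Yet the most expensive bits of that word largely repeat what the next measurement will show. It is therefore unclear whether the energy must grow with time, or with the dynamic range of the signal, and how it scales with the number of states.

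Word lengths have been optimized within the class of state-space realizations~\cite{mullis}, and information rates within the class of linear Gaussian memories~\cite{creutzig,fox}. For arbitrary algorithms, the accumulation of quantization errors has been quantified for sums of independent inputs~\cite{yang,bgw}, and recently for mean estimation~\cite{wu} and window counts~\cite{feng}. For correlated data, the cost of prediction is related to the mutual information between past and future~\cite{bialek,crutchfield,sharan}. This information is infinite for the tracking problem of~\cite{kern}. The number of past samples needed by linear filters has also been studied~\cite{harchaoui,ziemann}, but a sample of an unbounded signal does not fit in a bounded number of bits.

Here, we minimize the energy over all implementations that estimate the measured signal from the memory and the current measurement. Computation within a step is exact and is not charged. As a first contribution, we relate the minimum energy of a given system to its \emph{learning curve}, which measures how much worse the Kalman filter predicts $t$ steps after losing its memory. The implementation that we construct stores linear combinations of the measurements modulo a fixed number, and recovers them when later measurements have cancelled their large part. This use of modular arithmetic follows~\cite{hogenauer,ordentlich} and the principle of coding with side information~\cite{wz}. The additional requirement here is that the side information must itself pass through the finite memory.

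As a second contribution, we find the worst system with $n$ states and one sensor. Although the filter has $n$ state variables, the number of memory words that it needs is quadratic in $n$. The lower bound combines an information inequality for the learning curve with the multiscale argument of Braverman, Garg and Woodruff~\cite{bgw}.

In summary, with $\eps$ the normalized time-averaged excess error, we prove the following.
\begin{enumerate}
\item For every detectable system with a fixed number of sensors and $\eps\le1/(12n)$, the learning curve determines the minimum energy, up to constant factors in energy and in $\eps$ and an additive term $O(n\log(1/\eps))$ (Theorem~\ref{thm:curve}).
\item For one sensor, we bound the memory explicitly in terms of the poles of the filter. When the filter is stable and the system has no stable mode, the bound is tight up to $(\frac n2+o(1))\log_2(1/\eps)$ bits (Theorem~\ref{thm:poles}).
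\item For one sensor, the worst-case memory is $(\frac{n(n+1)}2+o(1))\log_2(1/\eps)$ bits, and the worst-case energy is determined within a factor $1+O(1/n)$. If process and measurement noises must be independent, the coefficient lies between $\frac{n^2}2$ and $\frac{n(n+1)}2$ (Theorem~\ref{thm:worst}).
\end{enumerate}

Section~\ref{sec:model} presents the model. Section~\ref{sec:error} analyzes the errors due to limited and unreliable memory. Section~\ref{sec:opt} states and proves the three theorems, and Section~\ref{sec:track} applies them to tracking.

\section{System Model}\label{sec:model}

We recall the ideal filter, and then define the admissible implementations and their performance.

\subsection{Kalman filter}

For $k\ge0$, a state $x_k\in\mathbb R^n$ is observed through $y_k\in\mathbb R^d$, with $d\le n$:
\begin{equation}
x_{k+1}=Fx_k+u_k,\qquad y_k=Hx_k+v_k .
\end{equation}
The pairs $(u_k,v_k)$ are i.i.d.\ centered Gaussian, and $R=\Cov(v_k)$ is positive definite. We allow $u_k$ and $v_k$ to be correlated.

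The initial state is independent of the noises and has law $\mathcal N(0,P)$. Here $P$ is a solution of the algebraic Riccati equation, with prediction gain $K$, such that the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A=F-KH$ satisfy $|\lambda_i|\le1$. Such a solution exists when $(F,H)$ is detectable. We call the $\lambda_i$ the poles of the filter. No stability assumption is made on $F$.

We rescale the measurements so that $HPH^\top+R=I$. The prediction $\hat x_k=\E[x_k\mid y_0,\dots,y_{k-1}]$ and the innovation $z_k$ satisfy
\begin{equation}\label{eq:kf}
z_k=y_k-H\hat x_k,\qquad \hat x_{k+1}=A\hat x_k+Ky_k=F\hat x_k+Kz_k,\qquad \hat x_0=0 .
\end{equation}
The $z_k$ are i.i.d.\ $\mathcal N(0,I)$. The Kalman estimate of the measured signal is
$\E[Hx_k\mid y_0,\dots,y_k]=y_k-Rz_k$.

\subsection{Implementation with an unreliable memory}

An implementation has $B$ binary cells. At step $k$ it reads a word $M_k$ from them, receives $y_k$, outputs an estimate, and writes a new word. These operations are arbitrary measurable maps, which may be randomized and may depend on $k$. Nothing else passes from one step to the next. As in~\cite{kern}, precomputed coefficients are stored reliably and are not charged. Unlike~\cite{kern}, we take the coefficients, the current measurement and the arithmetic to be exact.

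We use the fault model of~\cite{kern}. Cell $i$ receives energy $e_i\ge e_{\rm thres}$ and flips independently at each step with probability $\exp(-ae_i)$, where $ae_{\rm thres}\ge\ln2$. The energy per step is $e_{\rm tot}=\sum_ie_i$. With $h_2$ the binary entropy in nats, let
\begin{equation}\label{eq:kappa}
\kappa=\max_{e\ge e_{\rm thres}}\frac{\ln2-h_2(\exp(-ae))}{e}.
\end{equation}
When the threshold is inactive, $\kappa\approx0.166\,a$, attained at a flip probability near $0.06$.

We put $\cC=\kappa e_{\rm tot}$ for an unreliable memory and $\cC=B\ln2$ for a reliable one. In both cases the mutual information between the word written and the word read is at most $\cC$.

\subsection{Performance criterion}

Any estimate of $Hx_k$ can be written as $y_k-R\hat z_k$. Its \emph{excess error} is
\begin{equation}
\limsup_{N\to\infty}\frac1N\sum_{k<N}\eps_k,\qquad \eps_k=\E\|\hat z_k-z_k\|^2 .
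\end{equation}
For one sensor, the mean squared error at step $k$ is $R-(1-\eps_k)R^2$. Thus $\eps_k$ is the fraction of the Kalman filter's noise reduction that is lost.

Let $B^*(\eps)$ be the least number of reliable cells, and $E^*(\eps)$ the infimum of the energies of unreliable memories, that achieve excess error at most $\eps$. Throughout, $b=\ln(1/\eps)$. The letter $C$ denotes constants that depend only on $ae_{\rm thres}$. Constants in $O_n(\cdot)$ depend only on $n$, and not on the system.

\section{Error Analysis}\label{sec:error}

We first describe how the ideal filter recovers from a loss of its memory. We then bound the errors caused by a limited memory and by memory faults.

\subsection{Learning curve}

Fix a time $k$ and define $r_t=y_{k+t}-\sum_{j<t}HA^{t-1-j}Ky_{k+j}$. By~\eqref{eq:kf},
\begin{equation}\label{eq:reg}
r_t=HA^t\hat x_k+z_{k+t},\qquad t\ge0 .
\end{equation}
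The measurements from time $k$ on are therefore causally equivalent to observations of $\hat x_k$ in independent unit noise.

The covariance $\Pi_k=\sum_{j<k}F^jKK^\top (F^j)^\top$ of $\hat x_k$ is nondecreasing in $k$. Hence so is the covariance of any window of measurements starting at $k$, and so is
\[
\Sigma_{k,t}=\Cov(y_{k+t}\mid y_k,\dots,y_{k+t-1})\succeq I .
\]
The learning curve and its truncated area are
\begin{equation}
\ell_t=\lim_{k\to\infty}\ln\det\Sigma_{k,t}\in[0,\infty],\qquad
\cL(\eps)=\sum_{t\ge0}\Big(\min\{\ell_t,\ln(1/\eps)\}-\eps\Big)^+ .
\end{equation}
Since $\Sigma_{k,t+1}\preceq\Sigma_{k+1,t}$, the sequence $\ell_t$ is nonincreasing.

Write $\det(I-XA)=\sum_{j=0}^nc_jX^j$. Applying the Cayley--Hamilton theorem to~\eqref{eq:reg} gives fixed matrices $\alpha_j$ such that
\begin{equation}\label{eq:arma}
w_k:=y_k+\sum_{j=1}^n\alpha_jy_{k-j}=\sum_{j=0}^nc_jz_{k-j},\qquad k\ge n .
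\end{equation}
For $d=1$, the matrix determinant lemma gives $1+\sum_j\alpha_jX^j=\det(I-XF)$.

Let $\mathcal T_J$ be the covariance matrix of $J$ consecutive values of one coordinate of $w$, and let $D_J=\det\mathcal T_J$, with $D_0=1$. Since $\sum_j|c_j|\le2^n$, we have $\mathcal T_J\preceq4^nI$. The ratios $D_{j+1}/D_j$ are the successive prediction variances of that coordinate. They are nonincreasing and lie in $[1,4^n]$. We also define
\begin{equation}
\cW(\eps)=\frac12\sum_{i,j=1}^n\ln\frac1{|1-\lambda_i\bar\lambda_j|+\eps}.
\end{equation}
Multiplying $\eps$ by a factor $g\ge1$ changes $\cW$ by at most $\frac{n^2}2\ln g$.

We call the system a \emph{tracking model} if $d=1$, all $|\lambda_i|<1$, and $F$ has no eigenvalue of modulus less than one. The next lemma is proved in Appendix~\ref{app:curve}.

\begin{lemma}\label{lem:curve}
(i) $D_J\le D_J^*:=\prod_{i,j=1}^n\frac{J+i+j-1}{i+j-1}\le(1+J)^{n^2}$, and $D_J=D_J^*$ if all $\lambda_i=1$.

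(ii) $\frac12\ln D_J=\cW(1/J)+O_n(\ln\ln J)$ as $J\to\infty$.

(iii) $\ell_{n+j}\le d\ln(D_{j+1}/D_j)$ for $j\ge0$, with equality for tracking models.
\end{lemma}

We will use two consequences. The product formula gives
\begin{equation}\label{eq:ratio}
\ln(D^*_{j+1}/D^*_j)\ge n^2/(j+2n).
\end{equation}
Moreover, for every system and $\eps\le1/(3n)$,
\begin{equation}\label{eq:univ}
\cL(\eps)\le nb+\sup_{J\ge0}\big(dn^2\ln(1+J)-J\eps\big)\le nb+dn^2\ln\frac{dn^2}\eps\le5dn^2b .
\end{equation}

\subsection{Error due to a limited memory}

An accurate implementation need not be able to predict the next measurement, because it sees that measurement before it answers. We therefore test the memory against additional noisy observations of the innovations.

For $0<\nu<1$, let $g_k=z_k+\sqrt{\nu/(1-\nu)}\,\omega_k$, where the $\omega_k$ are i.i.d.\ $\mathcal N(0,I)$ and independent of everything else. Let
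\[
f_\nu(\ell)=-\ln\big(\nu+(1-\nu)e^{-\ell}\big).
\]
This function is increasing and concave, and vanishes at $0$. From $-\ln(1-x)\ge x$ we get
\begin{equation}\label{eq:f}
f_\nu(\ell)\ge(1-\nu)\ell-\ell^2/2 .
\end{equation}

\begin{lemma}\label{lem:info}
For every implementation and all $k,T$,
\begin{equation}\label{eq:info}
2I\big(M_k;(y_{k+t},g_{k+t})_{t<T}\big)\ge\sum_{t<T}\Big[f_\nu(\ln\det\Sigma_{k,t})-\frac{1-\nu}\nu\eps_{k+t}\Big].
\end{equation}
Consequently, if the excess error is at most $\eps$, then
\begin{equation}\label{eq:conv}
2\cC\ge\sum_{t\ge0}\Big(f_\nu(\ell_t)-\frac{1-\nu}\nu\eps\Big)^+ .
\end{equation}
\end{lemma}

\begin{proof}
Count time from $k$, and let $\mathcal H_t=(y_0,\dots,y_t,g_0,\dots,g_{t-1})$. By the chain rule, the mutual information in~\eqref{eq:info} is at least
\[
\sum_{t<T}\big[h(g_t\mid\mathcal H_t)-h(g_t\mid\mathcal H_t,M_k)\big].
\]
Let $h_0=h(g_t-z_t)$. The output $\hat z_t$ is generated from $(M_k,y_0,\dots,y_t)$ and independent randomness. The Gaussian maximum entropy bound and $\ln(1+x)\le x$ then give
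\[
h(g_t\mid\mathcal H_t,M_k)\le h(g_t-\hat z_t)\le h_0+\frac{1-\nu}{2\nu}\eps_{k+t}.
\]

By~\eqref{eq:reg}, $r_j$ and $r_j-g_j$ are observations of $HA^j\hat x_k$ in independent noises, of total precision $1/\nu$. Multiplying the precision of all observations by $1/\nu$ multiplies the posterior precision by at most $1/\nu$. Hence
\[
X:=\Cov\big(HA^t\hat x_k\mid (y_j,g_j)_{j<t}\big)\succeq\nu(\Sigma_{k,t}-I).
\]
Now $\Cov(z_t\mid\mathcal H_t)=X(I+X)^{-1}$, which is increasing in $X$. If $\sigma_i^2$ are the eigenvalues of $\Sigma_{k,t}$, we obtain
\[
2\big(h(g_t\mid\mathcal H_t)-h_0\big)\ge\sum_i\ln\frac{\sigma_i^2}{1+\nu(\sigma_i^2-1)}=\sum_if_\nu(\ln\sigma_i^2)\ge f_\nu(\ln\det\Sigma_{k,t}),
\]
where the last step uses the subadditivity of $f_\nu$. This proves~\eqref{eq:info}.

The left side of~\eqref{eq:info} is at most $2\cC$. For fixed $T$, the error constraint implies $\liminf_k\sum_{t<T}\eps_{k+t}\le T\eps$. Letting $k\to\infty$ along a subsequence and optimizing over $T$ gives~\eqref{eq:conv}, since $\ell_t$ is nonincreasing.
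\end{proof}

\subsection{Error due to memory faults}

Our implementations restart periodically, which limits the effect of an overflow or a fault to one period. Let $p_0=\frac12\big(\eps/(1600d)\big)^2$.

\begin{lemma}\label{lem:fault}
Suppose that an implementation with reliable memory clears its state every $T$ steps and has at most $e^S$ states at each step. Suppose also that, outside an event of probability $p_0$ in each period, its outputs equal variables $\tilde z_k$ for which the average of $\E\|\tilde z_k-z_k\|^2$ over the period is at most $\bar\eps$. Then excess error $(\sqrt{\bar\eps}+\sqrt\eps/10)^2$ is achievable with $\lceil S/\ln2\rceil$ reliable cells. It is also achievable with unreliable cells of equal energy such that
\[
\kappa e_{\rm tot}\le S+C\big(\sqrt{S\gamma}+\gamma\big),\qquad\gamma=\ln(2T/p_0).
\]
\end{lemma}

\begin{proof}
Operate all cells at the maximizer of~\eqref{eq:kappa}. By Feinstein's lemma~\cite{feinstein}, there is a code of length $B$ with $\lfloor e^S\rfloor$ words and maximal error probability at most $\Pr[\imath\le S+\gamma]+e^{-\gamma}$. Here $\imath$ is the information density for uniform inputs, a sum of $B$ bounded i.i.d.\ terms with total mean $\kappa e_{\rm tot}$. By Hoeffding's inequality, the stated energy makes this probability at most $p_0/T$. Storing the state with this code, a period fails with probability at most $2p_0$.

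Project each output on the ball of radius $\rho=40d/\sqrt\eps$. The projection is nonexpansive, and it moves $z_k$ by at most $(\E\|z_k\|^4)^{1/2}/\rho\le2d/\rho$ in root mean square. The root mean square error is thus at most
$\sqrt{\bar\eps}+2\rho\sqrt{2p_0}+2d/\rho=\sqrt{\bar\eps}+\sqrt\eps/10$.
\end{proof}

\section{Energy Optimization}\label{sec:opt}

We consider two problems. The first is to minimize the energy for a given system, which we treat for any number of sensors and then more precisely for one sensor. The second is to find the largest value of this minimum over all systems with $n$ states.

\subsection{Optimization for a given system}

\begin{theorem}\label{thm:curve}
For every system of Section~\ref{sec:model} and $0<\eps\le1/(12n)$,
\begin{equation}
\tfrac1{10}\,\cL(4\eps)\le\kappa E^*(\eps)\le C\big(d\,\cL(\eps/3)+n\ln(1/\eps)\big).
\end{equation}
The same bounds hold for $B^*(\eps)\ln2$. In particular, $\kappa E^*(\eps)\le Cd^2n^2\ln(1/\eps)$, whatever the dynamics and the noise levels.
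\end{theorem}

\begin{proof}
\emph{Lower bound.} We have $f_\eps(\ell)\ge\min\{\ell,b\}-\ln2$ and, by concavity, $f_{1/2}(\ell)\ge\frac14\min\{\ell,2\}$. Taking $\nu=\eps$ and $\nu=\frac12$ in~\eqref{eq:conv} gives
\[
2\cC\ge\sum_t(\min\{\ell_t,b\}-2)^+,\qquad 8\cC\ge\sum_t(\min\{\ell_t,2\}-4\eps)^+ .
\]
The sum of the right sides is at least $\cL(4\eps)$.

\emph{Restarted filter.} For the upper bound, it suffices to achieve excess error $3\eps$ at cost $O(d\cL+nb)$, where $\cL=\cL(\eps)$. Put
\[
m=1+\#\{t:\ell_t>b\}\le1+2\cL/b,\qquad T=\lceil(dm+\cL)/\eps\rceil,\qquad\Lambda=\sum_{m\le t<T}\ell_t\le\cL+T\eps .
\]
By~\eqref{eq:univ}, $\ln T=O(b)$.

Consider a period starting at time $k$, and relabel its measurements $y_0,\dots,y_{T-1}$. Their normalized innovations
\[
\zeta_t=\Sigma_{k,t}^{-1/2}\big(y_t-\E[y_t\mid y_0,\dots,y_{t-1}]\big)=\sum_{j\le t}L_{tj}y_j
\]
are i.i.d.\ $\mathcal N(0,I)$. The estimate $\Sigma_{k,t}^{-1/2}\zeta_t$ of $z_t$ has error $\operatorname{tr}(I-\Sigma_{k,t}^{-1})\le\ell_t$. We use it for $t\ge m$ and output zero before. The average error is at most $(dm+\Lambda)/T\le2\eps$.

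\emph{A recursion in variables of bounded variance.} Divide the period into blocks $Y_0,Y_1,\dots$ of $m$ measurements. For $(i+1)m<T$, define the vectors
\[
p_i=\Big(\sum_{j<im}L_{tj}y_j\Big)_{(i+1)m\le t<T},\qquad\eta_i=p_i-\E[p_i\mid Y_i].
\]
Then $\eta_0=0$. Writing $\operatorname{lin}$ for a precomputed linear function, the definitions give
\begin{align}
\eta_{i+1}&=(\eta_i)_{t\ge(i+2)m}+\operatorname{lin}(Y_i,Y_{i+1}),\label{eq:rec1}\\
\zeta_t&=(\eta_i)_t+\operatorname{lin}(y_{im},\dots,y_t)\quad\text{for $t$ in block $i+1$}.\label{eq:rec2}
\end{align}

To bound the size of $\eta_i$, consider
\[
U=\Big(\sum_{j\ge im}L_{tj}y_j\Big)_{t\ge(i+1)m}=(\zeta_t)_{t\ge(i+1)m}-p_i .
\]
First, $p_i=-\E[U\mid y_0,\dots,y_{im-1}]$. By~\eqref{eq:reg}, this is a linear function of the conditional mean of the predicted state at the start of block $i$. Hence $\Cov(\eta_i)$ has rank at most $n$. Second, $\Cov(U\mid Y_i)=I+\Cov(\eta_i)$. Given $Y_i$, the vector $U$ is a block triangular transform of the later measurements, with $\det L_{tt}\le1$. Therefore
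\[
\ln\det(I+\Cov\eta_i)\le\sum_{(i+1)m\le t<T}\ln\det\Sigma_{k+im,\,t-im}\le\Lambda .
\]

Let $\xi_i$ be the vector of the at most $n$ nonzero principal components of $\eta_i$. Their variances $V$ satisfy $\sum\ln(1+V)\le\Lambda$. In these coordinates, \eqref{eq:rec1} and~\eqref{eq:rec2} multiply $\xi_i$ by matrices of norm at most one.

\emph{Modular registers.} Let $\delta=\eps/(20T\sqrt n)$ and $\beta=\sqrt{2nT/p_0}$. Each coordinate of $\xi_{i+1}$ or $\zeta_t$, of variance $V$, has a register that holds a multiple of $\delta$ modulo $N$. Here $N$ is the least multiple of $\delta$ above $2(\beta\sqrt V+1)$. The coordinate is a sum of at most $2m+1$ terms, one for each measurement and one for $\xi_i$. Each term is rounded to a multiple of $\delta$ and added when it becomes available. After the last term, the register is read as a number in $[-N/2,N/2)$ and released. In particular, $\xi_i$ is read and used at the last step of block $i$.

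Suppose that every coordinate is at most $\beta\sqrt V$ in absolute value. There are at most $2nT$ coordinates, so by Chebyshev's inequality this fails with probability at most $p_0$. Induction on $i$ then shows two facts. Every reading equals the sum of its rounded terms, however large the individual terms are. The error in each $\xi_i$ and $\zeta_t$ has norm at most $2T\sqrt n\,\delta=\eps/10$.

At any time the open registers belong to two of the $\xi_i$ and to at most $2m$ of the $\zeta_t$. The logarithm of the size of a register is at most $\frac12\ln(1+V)+O(b)$. Hence
\[
S\le\Lambda+O\big((n+dm)b\big)=O(d\cL+nb).
\]
Lemma~\ref{lem:fault}, with $\gamma=O(b)$, gives excess error $(\sqrt{2\eps}+\eps/10+\sqrt\eps/10)^2\le3\eps$. The last claim of the theorem follows from~\eqref{eq:univ}.
\end{proof}

\subsection{Optimization with one sensor}

For one sensor, a single set of $n$ modular registers suffices, with periodic coefficients. This gives explicit constants.

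\begin{theorem}\label{thm:poles}
Let $d=1$ and $\eps\to0$. Uniformly over all systems with $n$ states,
\begin{equation}\label{eq:polesup}
B^*(\eps)\ln2\le\cW(\eps)+\frac n2\,b+O_n(\ln b).
\end{equation}
Uniformly over tracking models,
\begin{equation}\label{eq:poleslow}
\min\{B^*(\eps)\ln2,\ \kappa E^*(\eps)\}\ge\cW(\eps)-O_n(\sqrt b).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} By Lemma~\ref{lem:curve} and monotonicity, $\ell_{n+j}\le n^2\ln(j+2)/(j+1)$, so $\sum_j\ell_{n+j}^2=O_n(1)$. Use~\eqref{eq:conv} and~\eqref{eq:f} with $\nu=1/\sqrt b$, keeping the terms $n\le t<n+J$ for $J=\lceil1/\eps\rceil$. This gives
\[
2\cC\ge(1-\nu)\ln D_J-O_n(1)-J\eps/\nu=2\cW(\eps)-O_n(\sqrt b).
\]

\emph{Restarted filter.} For the upper bound, choose a period $T=n+J$ with $1/\eps\le J=O_n(b/\eps)$ and $n+n^2\ln(1+J)\le T\eps/4$. Count time from the start of a period. Following Ansley~\cite{ansley}, we whiten $w_n,\dots,w_{T-1}$. Their covariance is banded, so
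\[
\mathcal T_J=\Theta\operatorname{diag}(\sigma_t^2)\Theta^\top
\]
with $\Theta$ unit lower triangular of bandwidth $n$. By~\eqref{eq:arma}, the vector $\tilde w=\Theta^{-1}w$ satisfies
\begin{equation}\label{eq:obs}
\tilde w_t=y_t+\sum_{j=1}^n\big(\alpha_jy_{t-j}-\Theta_{t,t-j}\tilde w_{t-j}\big),\qquad n\le t<T,
\end{equation}
where terms $\tilde w_i$ with $i<n$ are absent. The estimate $\tilde w_t/\sigma_t^2$ of $z_t$ has error $1-\sigma_t^{-2}\le\ln\sigma_t^2$. With zero output for $t<n$, the average error is at most $(n+\ln D_J)/T\le\eps/4$.

\emph{Modular registers.} After step $t$, the memory holds the partial sums of~\eqref{eq:obs} for the indices $I_t=\{t+1,\dots,t+n\}\cap[n,T)$, reduced to $[0,N)$. At a step $t\ge n$, we add $y_t$ to the sum of index $t$ and read the result in $[-N/2,N/2)$. This reading replaces $\tilde w_t$ in the output and in the later sums.

It remains to quantize the stored vector. As in~\cite{mullis}, we match the grid to the sensitivity of the output. Let $\Gamma_t$ be the principal submatrix of $\mathcal T_J^{-1}$ on $I_t$, so that $\Gamma_t\succeq4^{-n}I$. The values of $w$ on the two sides of $I_t$ are uncorrelated. Jacobi's identity for complementary minors thus gives, for some $i,j\le J$,
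\[
\det\Gamma_t=D_iD_j/D_J\le D_J .
\]

Put $\delta^2=\eps/(4n)$. We round the stored vector to the lattice $\delta\,\Gamma_t^{-1/2}\mathbb Z^{|I_t|}$, sending each lattice coordinate independently and without bias to an adjacent integer. A lattice cell has diameter at most $2^n$. Comparing volumes, the number of states is at most
\begin{equation}\label{eq:count}
e^S=(N+2^{n+2})^n\,\delta^{-n}\sqrt{D_J}.
\end{equation}

\emph{Rounding errors.} The rounding error at step $t$ is $\delta\,\Gamma_t^{-1/2}\chi_t$. The coordinates of the $\chi_t$ are martingale differences, each confined to an interval of length one. In~\eqref{eq:obs}, this error acts as a perturbation of $w$ on $I_t$. Let $\iota_t$ denote the inclusion of the coordinates $I_t$, and set
\[
G_t=\operatorname{diag}(\sigma_i)^{-1}\Theta^{-1}\iota_t\,\Gamma_t^{-1/2},\qquad\Delta=\delta\sum_tG_t\chi_t .
\]
Then $G_t^\top G_t=I$. The readings equal $\tilde w_t+\sigma_t\Delta_t$ as long as these numbers stay in $[-N/2,N/2)$. By orthogonality, $\E\|\Delta\|^2\le\delta^2Tn/4=T\eps/16$.

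The Azuma--Hoeffding inequality gives $\Pr[|\Delta_t|>x]\le2\exp(-2x^2/(\delta^2T))$, where $\delta^2T=O_n(b)$. Also, $\tilde w_t$ is Gaussian with $\sigma_t\le2^n$. Hence some $N=O_n(b)$ makes the probability of an incorrect reading in the period at most $p_0$.

Lemma~\ref{lem:fault} applies with $\sqrt{\bar\eps}\le\sqrt\eps/2+\sqrt\eps/4$ and gives excess error below $\eps$. Finally, \eqref{eq:count} and Lemma~\ref{lem:curve}(ii) give~\eqref{eq:polesup}.
\end{proof}

\subsection{Worst case over all systems}

Let $B_n(\eps)$ and $E_n(\eps)$ be the suprema of $B^*(\eps)$ and $E^*(\eps)$ over all systems of Section~\ref{sec:model} with $n$ states and one sensor.

In an \emph{integrator chain}, $F$ has ones on the diagonal and superdiagonal and zeros elsewhere, and $H=(1,0,\dots,0)$. The noises $u_k$ and $v_k$ are independent, with covariances $qI$ and $1$ before rescaling, where $q>0$.

\begin{theorem}\label{thm:worst}
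For every fixed $n\ge1$, as $\eps\to0$,
\begin{equation}
B_n(\eps)=\frac{n(n+1)}2\log_2\frac1\eps+O_n\Big(\sqrt{\log(1/\eps)}\Big),
\end{equation}
and
\begin{equation}
\frac{n(n+1)}2\le\liminf_{\eps\to0}\frac{\kappa E_n(\eps)}{\ln(1/\eps)}\le\limsup_{\eps\to0}\frac{\kappa E_n(\eps)}{\ln(1/\eps)}\le\frac{n(n+1)}2+Cn .
\end{equation}
If the suprema are restricted to integrator chains, the lower bounds hold with $n^2/2$ in place of $n(n+1)/2$.
\end{theorem}

\begin{proof}
Since $\cW(\eps)\le n^2b/2$, the implementation of Theorem~\ref{thm:poles} has $S\le\frac{n(n+1)}2b+O_n(\ln b)$. It has $\gamma=3b+O_n(\ln b)$, so Lemma~\ref{lem:fault} gives both upper bounds.

For an integrator chain, $w$ is the $n$-th difference of $y$. Computing its spectrum in two ways shows that $\prod_i(1-\lambda_iX)(1-\lambda_i/X)$ is proportional to
\[
\tau^n+q\sum_{j<n}\tau^j,\qquad\tau=(1-X)(1-1/X).
\]
This expression is positive on the unit circle, so the chain is a tracking model. As $q\to0$, its roots in $\tau$ tend to $0$. Hence all $\lambda_i\to1$ and $\cW(\eps)\to n^2b/2$. The last claim now follows from~\eqref{eq:poleslow}.

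The lower bound $\cC\ge\frac{n(n+1)}2b-O_n(\sqrt b)$, for a system with correlated noises, is proved in Appendix~\ref{app:lower}.
\end{proof}

The quadratic growth does not need $\eps$ to be extremely small. For $\eps\le1/(100n)$, Lemma~\ref{lem:curve} and~\eqref{eq:ratio} show that integrator chains satisfy
\[
\sup_q\cL(4\eps)\ge\sum_{t\ge n^2}\Big(\frac{n^2}{t+n}-4\eps\Big)^+\ge n^2\Big(\ln\frac1{8\eps}-1\Big).
\]
Theorem~\ref{thm:curve} then gives $\kappa E_n(\eps)=\Theta(n^2\ln(1/\eps))$ in this range, with constants independent of $n$.

\section{Application to Tracking}\label{sec:track}

The quadratic term comes from poles that cluster near the unit circle. For a fixed system with a stable filter, it saturates as $\eps\to0$.

\begin{corollary}\label{cor:fixed}
Fix a system with $d=1$, all $|\lambda_i|<1$, $(F,K)$ controllable and $(F,H)$ observable. As $\eps\to0$, $B^*(\eps)=\frac n2\log_2(1/\eps)+O(\ln b)$ and $E^*(\eps)=\Theta(b)$.
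\end{corollary}

\begin{proof}
The quantity $\cW(\eps)$ is bounded, so Theorem~\ref{thm:poles} and Lemma~\ref{lem:fault} give the upper bounds.

For the lower bounds, let $\mathbf z$ and $\mathbf y$ collect the innovations and measurements over $n$ steps starting at $k\ge n$. Choose $k$ so that the total error on these steps is at most $2n\eps$. By~\eqref{eq:reg}, observability and $\Pi_k\succeq\Pi_n\succ0$, the matrix $\Cov(\mathbf z\mid\mathbf y)$ is bounded below by a fixed positive definite matrix. The claim follows from
$\cC\ge I(M_k;\mathbf z\mid\mathbf y)\ge\frac12\ln\det\Cov(\mathbf z\mid\mathbf y)-\frac n2\ln(2\eps)$.
\end{proof}

We can also identify exactly which other quantities a finite memory can track.

\begin{corollary}\label{cor:other}
Let $G$ be a row vector. If $\sup_k\Var(Gx_k\mid y_k)<\infty$, then implementations of finite energy estimate $Gx_k$ with time-averaged error arbitrarily close to that of the Kalman filter. Otherwise, the error of every implementation of finite energy tends to infinity.
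\end{corollary}

\begin{proof}
For every row vector $J$, the variance of $Gx_k-Jy_k$ is nondecreasing in $k$, because $\Pi_k$ is. The Gaussian rate--distortion bound shows that the error at step $k$ is at least $e^{-2\cC}\Var(Gx_k\mid y_k)$. This proves the second claim.

In the first case, the minimizers $J_k$ of this variance are bounded, since it is at least $JRJ^\top$. A limit point $J$ keeps the variance bounded for all $k$. By~\eqref{eq:kf},
\[
\E[Gx_k\mid y_0,\dots,y_k]-Jy_k=\sum_{j\le k}h_jz_{k-j}
\]
with coefficients that do not depend on $k$, and hence $\sum_j\|h_j\|^2<\infty$. We truncate this sum and replace the innovations by finely quantized outputs of the implementation of Theorem~\ref{thm:curve}. These outputs are bounded, and we store them with a code as in Lemma~\ref{lem:fault}.
\end{proof}

The position and velocity model of~\cite{kern} is the integrator chain with $n=2$ and $q=10^{-6}$. Its filter poles are close to $\exp(-0.0224(1\pm\mathrm i))$, so that $\cW(0)$ is about $8.5$ bits. By Corollary~\ref{cor:fixed}, the position can be estimated over an infinite horizon with $\log_2(1/\eps)+O(\ln b)$ reliable bits, or with energy $\Theta(\log(1/\eps))$ in one memory bank. By Corollary~\ref{cor:other}, no finite energy gives a bounded error on the velocity, since $\Pi_k$ diverges in every direction. An implementation can therefore almost match the Kalman position estimate without retaining the velocity to any bounded accuracy.

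\section{Conclusion}

We studied the minimum memory energy for Kalman filtering of a measured signal, over all implementations with exact arithmetic. This energy admits a bound that does not depend on the horizon, the instability of the system or the noise levels. Beyond $O(n)$ words, it is governed by the learning curve of the filter. With one sensor, the worst system needs $\frac{n(n+1)}2\log_2(1/\eps)$ bits to first order.

Three questions remain open. With independent noises, we located the worst-case coefficient only between $n^2/2$ and $n(n+1)/2$. The factor $d$ in Theorem~\ref{thm:curve} may be removable. Finally, we did not count the energy of the arithmetic and of the decoder.

\appendices

\section{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

We have $\mathcal T_J=\mathsf C\mathsf C^\top$, where $\mathsf C$ is the $J\times(J+n)$ banded Toeplitz matrix of the $c_j$. Up to sign, the $c_j$ are the elementary symmetric polynomials in $\lambda=(\lambda_1,\dots,\lambda_n)$. The Cauchy--Binet and dual Jacobi--Trudi formulas give the known identity~\cite{gessel,bump}
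\begin{equation}\label{eq:schur}
D_J=\sum_{\mu:\,\mu_1\le J}|s_\mu(\lambda)|^2 .
\end{equation}
The sum is over partitions with at most $n$ parts. The Schur polynomial $s_\mu$ is homogeneous of degree $|\mu|$ and has nonnegative coefficients.

\emph{(i)} Since $|\lambda_i|\le1$, each term of~\eqref{eq:schur} is largest at $\lambda=(1,\dots,1)$. There $D_J$ is the Toeplitz determinant with symbol $|1-X|^{2n}$, whose value is the stated product~\cite{bottcher}.

\emph{(ii)} For $0<\rho<1$, Cauchy's identity for Schur polynomials reads
\[
Z(\rho):=\sum_\mu\rho^{|\mu|}|s_\mu(\lambda)|^2=\prod_{i,j}|1-\rho\lambda_i\bar\lambda_j|^{-1}.
\]
For $|x|\le1$, the quantity $|1-\rho x|$ is within a factor $3$ of $|1-x|+1-\rho$. Hence $\frac12\ln Z(\rho)=\cW(1-\rho)+O_n(1)$.

The partitions in~\eqref{eq:schur} have $|\mu|\le nJ$, so $D_J\le e^nZ(e^{-1/J})$. Conversely, let $\rho=\exp(-(n^2+1)J^{-1}\ln J)$. The partitions missing from~\eqref{eq:schur} have $|\mu|>J$. Their contribution to $Z(\rho^2)$ is at most $\rho^JZ(\rho)\le\rho^J(1-\rho)^{-n^2}$, which is at most $1$ for large $J$. Thus $Z(\rho^2)\le2D_J$, and (ii) follows.

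\emph{(iii)} By~\eqref{eq:arma}, a predictor of $w_{k+n+j}$ from the previous $j$ values of $w$ yields a predictor of $y_{k+n+j}$ from the previous $n+j$ measurements, with the same error. This proves the inequality.

In a tracking model, $F$ and $A$ share no eigenvalue, so $(F,K)$ is controllable and $(F,H)$ is observable. If $f^\top\Pi_kf$ is bounded, controllability gives $(F^\top)^jf\to0$, which forces $f=0$. Thus $\Pi_k$ diverges in every direction.

Fix $t\ge n$. The optimal prediction error of $y_{k+t}$ is a linear form in $r_0,\dots,r_t$ with last coefficient $1$. Its variance is bounded in $k$. By~\eqref{eq:reg}, its coefficients are bounded, and any limit point of them annihilates $\hat x_k$ and has variance at most $e^{\ell_t}$. By observability, the forms that annihilate $\hat x_k$ make up a space of dimension $t+1-n$, which is spanned by $w_{k+n},\dots,w_{k+t}$. Hence $e^{\ell_t}\ge D_{t-n+1}/D_{t-n}$.

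\section{Lower Bound in Theorem~\ref{thm:worst}}\label{app:lower}

Take $x_k=(v_{k-1},\dots,v_{k-n})$, with $x_0=0$ and $R=1$, and
\[
y_k=\sum_{j=0}^n(-1)^j\binom njv_{k-j}.
\]
Then $z_k=v_k$, all $\lambda_i=1$, and $w=y$. By~\eqref{eq:ratio}, $\ln\Sigma_{k,t}\ge n^2/(t+2n)$ for $k\ge n$. We show that, at one common time, the memory holds about $\frac n2b$ nats because errors accumulate, and a further $\frac{n^2}2b$ nats because of the learning curve.

Consider an implementation with excess error at most $\eps$. Let
\[
m=\lceil e^{\sqrt b}\rceil,\qquad J=\lfloor\theta_n/(m\eps)\rfloor,\qquad T=4nJ,
\]
where the small constant $\theta_n>0$ is fixed below. Choose a window of $T$ steps, starting after time $n$, on which $\sum\eps_t\le2T\eps$. Count time from its start.

\emph{Independent perturbations.} Let $\Psi$ be a $T\times n$ matrix with orthonormal columns that span the polynomials in $t$ of degree less than $n$. For $1\le j\le2J$, let $\Psi_j$ be $\Psi$ with the rows $t<(j-1)n$ set to zero. Since $\sum_j\Psi_j\Psi_j^\top\preceq2JI$, the innovations in the window can be represented as
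\[
z=z'+(2J)^{-1/2}\sum_{j=1}^{2J}\Psi_j\phi_j ,
\]
where the $\phi_j$ are i.i.d.\ $\mathcal N(0,I_n)$ and $z'$ is an independent Gaussian vector. The $n$-th difference annihilates the columns of $\Psi$. Within the window, $\phi_j$ therefore affects only the measurements at times $(j-1)n\le t<jn$.

Let $\Omega$ consist of $z'$, the word $M_0$ and all variables before the window. Put $W_j=M_{jn}$, and let $\cF_j$ be generated by $\Omega$ and $(\phi_i,W_i)_{i\le j}$. Given $\Omega$, the word $W_j$ is produced from $(W_{j-1},\phi_j)$ and fresh randomness. The outputs on the second half of the window are produced from $W_{2J}$ and fresh randomness.

Let $\Psi'$ be the second half of $\Psi$. Riemann sums converge to integrals, and all norms on polynomials of degree less than $n$ are equivalent. Hence, for large $T$, the least singular value of $\Psi'$ is at least a positive constant that depends only on $n$. Apply $\sqrt{2J}$ times the pseudo-inverse of $\Psi'$ to the second half of $\hat z-z'$, and call the result $Z$. If $\theta_n$ is small enough, then
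\begin{equation}\label{eq:sum}
\E\Big\|Z-\sum_j\phi_j\Big\|^2\le O_n(JT\eps)\le J/m .
\end{equation}

\emph{Information due to accumulation.} This step adapts the argument of~\cite{bgw}. The martingale $Z_j=\E[Z\mid\cF_j]$ is a function of $(\Omega,W_j)$. Its increments are $\phi_j+\xi_j$, where the $\xi_j$ are the martingale increments of $Z-\sum_i\phi_i$. They are orthogonal, and $\sum_j\E\|\xi_j\|^2\le J/m$ by~\eqref{eq:sum}.

Let $J<j\le2J$ and $1\le l\le L=\lfloor\log_mJ\rfloor$. The vector
\[
X=\sum_{j-m^l<i\le j-m^{l-1}}\phi_i
\]
is independent of $\cF_{j-m^l}$ and has covariance $(m-1)m^{l-1}I_n$. Estimate it by $Z_j-Z_{j-m^l}$. The error is the sum of the last $m^{l-1}$ vectors $\phi_i$ and the last $m^l$ vectors $\xi_i$. Averaged over $j$, its mean square is at most $2nm^{l-1}+2m^{l-1}\le4nm^{l-1}$. The Gaussian rate--distortion bound and Jensen's inequality give
\[
\frac1J\sum_{J<j\le2J}I\big(W_j;\cF_{j-m^{l-1}}\mid\cF_{j-m^l}\big)\ge\frac n2\ln\frac{m-1}4 .
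\]
Sum over $l$ and use the chain rule. Both $L$ and $\ln\frac{m-1}4$ are at least $\sqrt b-O_n(1)$, so some index $j$ satisfies
\begin{equation}\label{eq:part1}
I(W_j;\cF_{j-1}\mid\Omega)\ge\frac n2\,b-O_n(\sqrt b).
\end{equation}

\emph{Information due to the learning curve.} For this $j$, let $\mathbf y$ and $\mathbf g$ collect the variables $y_t$ and $g_t$ for $jn\le t<T$, with $\nu=1/\sqrt b$. There are at least $T/2$ such times. By~\eqref{eq:info} and~\eqref{eq:f},
\[
2I(W_j;\mathbf y,\mathbf g)\ge\sum_{t<T/2}f_\nu\Big(\frac{n^2}{t+2n}\Big)-\frac{2T\eps}\nu\ge n^2b-O_n(\sqrt b).
\]

The vector $\mathbf y$ is a function of $\Omega$ and $(\phi_i)_{i>j}$, and the latter are independent of $(W_j,\Omega)$. Given these variables, $\mathbf g$ is a noisy observation of $(2J)^{-1/2}\sum_{i\le j}\phi_i$ through rows of $\Psi$. This vector has covariance at most $I_n$, so $\mathbf g$ carries at most $\frac n2\ln(1/\nu)$ further nats about $W_j$. Therefore
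\begin{equation}\label{eq:part2}
I(W_j;\Omega)\ge I(W_j;\mathbf y,\mathbf g)-\frac n2\ln\frac1\nu\ge\frac{n^2}2\,b-O_n(\sqrt b).
\end{equation}
Adding~\eqref{eq:part1} and~\eqref{eq:part2} gives
\[
\cC\ge I(W_j;\cF_{j-1})\ge\frac{n(n+1)}2\,b-O_n(\sqrt b),
\]
for reliable and unreliable memories alike.

\end{document}
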